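# A short proof of the update theorem for a block structured KKT factorization in direct optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** Active set methods for optimal control solve many KKT systems, each differing from its predecessor in one constraint. Kirches, Bock, Schlöder and Sager showed that a block structured factorization of these systems can be updated without fill-in when a simple bound or a point constraint is added or deleted. The cost is $O(mn^2)$ operations for $m$ nodes with $n$ unknowns each. It is assumed that, before and after the change, the constraints are linearly independent and each Hessian block is positive definite on the null space of its node's active constraints. We give a short, self-contained proof of this result, for the same factors and under the same assumptions. Three of the factors are blocks of one signed Cholesky factor. A single lemma, proved by refactorizing a $2\times2$ matrix, updates this factor in all four cases. No rank one update or downdate formula is needed. The analysis is in exact arithmetic.

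**Keywords** Matrix factorizations and updates · Active set methods · Direct optimal control · Signed Cholesky factorization

**Mathematics Subject Classification** 90C20 · 65F05 · 15A23

## 1 Introduction

Direct methods for optimal control, such as multiple shooting [1], lead to quadratic programs (QPs) in which only neighboring nodes are coupled. An active set method solves one KKT system per iteration. To be efficient, it needs a factorization that exploits this structure and can be repaired cheaply when the active set changes.

Several approaches exist. For dense problems, the null space method and its updates are classical, see Gill et al. [6,7]. Nielsen and Axehill [11] derive low rank modifications of the Riccati factorization. Pas and Patrinos [12,13] update Riccati and parallel block Cholesky factorizations after changes of penalty weights. This paper concerns the factorization of Kirches, Bock, Schlöder and Sager [9,10], which goes back to Steinbach [14].

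### 1.1 Relation to earlier work

The main result of [10] is that this factorization can be updated in $O(mn^2)$ operations after each of four kinds of active set change, see also the thesis [8]. Its proof follows each kind of change through the factors in turn. It restores a TQ factorization and the Cholesky factor of a projected Hessian, and then computes the effect on a Schur complement. Finally it derives a rank one downdate for a block tridiagonal Cholesky factor, and notes that the corresponding update is similar. We know of no other proof for this factorization.

### 1.2 New contributions

We prove the same result, stated here as Theorem 4.1, by a shorter argument with three parts.

1. The projected Hessian factor, the transformed matching conditions and the Schur complement factor are the three blocks of one signed Cholesky factor. The cases therefore need no separate calculation for each block.
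2. After rotations within the null space, an active set change deletes or inserts one row and column of the factored matrix. We move this row and column to or from the last position, one place at a time. No step can break down, because every leading minor on the way belongs to the old or to the new matrix.
3. The factor is unique. So the result has the required block structure, and this need not be checked along the way.

Simple bounds are treated like any other constraint, and their special structure follows from triangularity. The contribution is the proof. The tools are classical and are credited where they appear, and we do not claim a faster algorithm.

### 1.3 Structure of the paper

Section 2 states the problem and the assumptions. Section 3 reviews the factorization and identifies the signed factor. Section 4 proves the update theorem. Section 5 gives an example and compares the proofs, and Sect. 6 concludes.

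## 2 A discrete-time optimal control problem

In this section we fix the problem class and the active sets under consideration. Operation counts refer to exact real arithmetic with square roots.

### 2.1 Quadratic program

**Definition 2.1** (*Block structured QP*) For $m\ge2$ nodes with unknowns $w_i\in\mathbb R^n$, the problem is

$$
\begin{aligned}
\min_w\quad&\sum_{i=1}^m\left(\tfrac12w_i^TH_iw_i+g_i^Tw_i\right)\\
\text{s.t.}\quad& l_i\le w_i\le u_i,\quad r_i\le R_iw_i, &&1\le i\le m,\\
&G_iw_i+P_{i+1}w_{i+1}=h_i, &&1\le i\le m-1.
\end{aligned}\tag{1}
$$

The $H_i$ are symmetric, and $G_i,P_{i+1}\in\mathbb R^{n_x\times n}$ with $1\le n_x\le n$.

The three kinds of constraints are called simple bounds, point constraints and matching conditions. The matrix of the matching conditions is $M=[M_1\ \cdots\ M_m]$, with $m-1$ block rows of height $n_x$. The block column $M_i$ holds $P_i$ in block row $i-1$ and $G_i$ in block row $i$, and is zero otherwise. Blocks with indices out of range are omitted throughout.

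### 2.2 Active sets

An active set selects simple bounds and point constraints to be treated as equations. On node $i$ we collect them in a matrix $C_i$. It lists first the unit rows $e_j^T$ of the active bounds and then the active rows of $R_i$. With $H=\operatorname{diag}(H_i)$ and $C=\operatorname{diag}(C_i)$, each iteration solves a KKT system of the form

$$
Hw+M^T\lambda+C^T\mu=g,\qquad Mw=h,\qquad Cw=f. \tag{2}
$$

**Definition 2.2** (*Admissible active set*) An active set is admissible if the rows of $M$ and $C$ together are linearly independent, and each $H_i$ is positive definite on $\ker C_i$.

These are the conditions under which [10, Sect. 3] constructs its factorization. The $H_i$ themselves may be singular.

## 3 The block structured factorization

In this section we review the factorization of [10] and show that three of its factors form a single triangular matrix.

### 3.1 Signed Cholesky factors

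**Definition 3.1** (*Signed Cholesky factor*) A symmetric matrix $K$ is *strongly regular* if all its leading principal minors are nonzero. A *factor* of $K$ is an upper triangular matrix $L$ with positive diagonal such that $K=L^TJL$, where $J$ is diagonal with entries $\pm1$. The signs $J$ are stored with $L$.

For positive definite $K$ this is the Cholesky factor. The following facts are standard.

**Lemma 3.2** (Bordering) *A symmetric matrix $K$ has a factor if and only if it is strongly regular, and then $L$ and $J$ are unique. If the first $t$ entries of a column of $K$ vanish, so do the first $t$ entries of that column of $L$.*

*Proof* Partition

$$
K=\begin{bmatrix}K_1&v\\v^T&\kappa\end{bmatrix},\qquad
L=\begin{bmatrix}L_1&\ell\\0&\rho\end{bmatrix},\qquad
J=\begin{bmatrix}J_1&0\\0&\varepsilon\end{bmatrix}.
$$

Then $K=L^TJL$ is equivalent to

$$
K_1=L_1^TJ_1L_1,\qquad L_1^TJ_1\ell=v,\qquad \varepsilon\rho^2=\kappa-\ell^TJ_1\ell. \tag{3}
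$$

Given the first two equations, the last right hand side equals $\det K/\det K_1$. Forward substitution for $\ell$ preserves the leading zeros of $v$. All claims follow by induction on the order. ∎

By (3), the last row and column of $K$ can be dropped at no cost, and appended by one forward substitution.

### 3.2 TQ, Schur complement and block tridiagonal steps

A square matrix is *southeast triangular* if, for every $p$, its $p$th row is zero outside its last $p$ entries.

**Definition 3.3** (*Block structured factorization*) A block structured factorization for an active set consists of matrices satisfying

$$
C_i\,[Z_i\ \ Y_i]=[0\ \ T_i],\qquad 1\le i\le m, \tag{4}
$$

$$
U_i^TU_i=Z_i^TH_iZ_i,\qquad \hat M_iU_i=M_iZ_i,\qquad 1\le i\le m, \tag{5}
$$

$$
V^TV=S:=\sum_{i=1}^m\hat M_i\hat M_i^T. \tag{6}
$$

Here $Q_i=[Z_i\ Y_i]$ is orthogonal, $T_i$ is nonsingular and southeast triangular, and $U_i$, $V$ are upper triangular with positive diagonal.

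Equation (4) is called a TQ factorization. In [10] the nonzero blocks of $\hat M_i$ are called $\hat P_i,\hat G_i$, and those of $V$ are called $V_i,D_i$.

**Proposition 3.4** (Existence and block structure) *Let the active set be admissible. Then (4) has a solution. For any orthonormal bases $Z_i$ of $\ker C_i$, equations (5) and (6) have exactly one solution. The matrix $\hat M_i$ vanishes outside block rows $i-1$ and $i$, the matrix $S$ is block tridiagonal, and $V$ is block bidiagonal. The factorization costs $O(mn^3)$ operations, and solving (2) with it costs $O(mn^2)$.*

*Proof* A QR factorization of $C_i^T$ with the columns of its orthogonal factor reversed gives (4). Since $Z_i^TH_iZ_i$ is positive definite, (5) determines $U_i$ and $\hat M_i$. The matrix $\hat M_i$ inherits the zero rows of $M_i$, so $S$ is block tridiagonal.

If $y^TSy=0$, then $Z_i^TM_i^Ty=0$ for all $i$. So $M^Ty$ lies in the range of $C^T$, and linear independence gives $y=0$. Hence $S$ is positive definite. By Lemma 3.2, $V$ exists and is unique and block bidiagonal. All these steps cost $O(n^3)$ per node.

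To solve (2), write $w_i=Y_iy_i+Z_iv_i$ and solve in turn

$$
\begin{gathered}
T_iy_i=f_i,\qquad U_i^T\tilde g_i=Z_i^T(g_i-H_iY_iy_i),\qquad
V^TV\lambda=\sum_i(M_iY_iy_i+\hat M_i\tilde g_i)-h,\\
U_iv_i=\tilde g_i-\hat M_i^T\lambda,\qquad
T_i^T\mu_i=Y_i^T(g_i-H_iw_i-M_i^T\lambda).
\end{gathered}
$$

This costs $O(n^2)$ per node. ∎

### 3.3 Simple bounds

In [10] the variables fixed at a bound are removed before the TQ step. Definition 3.3 does this implicitly.

**Lemma 3.5** (Structure due to simple bounds) *Let node $i$ have $s$ active bounds. Then the last $s$ columns of $Q_i$ are, up to sign, the unit vectors of the fixed variables. All other columns vanish in the fixed components.*

*Proof* Since $C_i^T=Y_iT_i^T$, the columns of $Y_i$, read from right to left, are up to sign the Gram–Schmidt vectors of the rows of $C_i$. The first $s$ rows are already orthonormal. The second claim follows from the orthogonality of $Q_i$. ∎

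Removing these $s$ columns and the fixed components thus leaves a TQ factorization of the active point constraints in the free variables. Moreover, (5) involves only the free variables. This is the form stored in [10, Eq. (13)]. Conversely, padding that form with zeros and appending the unit vectors in reverse order gives (4). The two forms differ only in storage.

### 3.4 One factor for three steps

Fix a node $i$ and the factors of all other nodes. The matrix $S_0:=\sum_{k\ne i}\hat M_k\hat M_k^T$ is block tridiagonal and does not depend on the active constraints of node $i$. For a matrix $Z$ with $n$ rows, define

$$
K(Z):=\begin{bmatrix}Z^TH_iZ&Z^TM_i^T\\M_iZ&-S_0\end{bmatrix}. \tag{7}
$$

We call the indices of its second block row the *multiplier indices*. The matrix $K(Z)$ is never formed.

**Lemma 3.6** (One factor) *Let the active set be admissible, and let $Z_i$ be any orthonormal basis of $\ker C_i$. Then $K(Z_i)$ is strongly regular, and its factor is*

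$$
L=\begin{bmatrix}U_i&\hat M_i^T\\0&V\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}, \tag{8}
$$

*where $U_i,\hat M_i,V$ solve (5) and (6) for this basis.*

*Proof* These matrices exist by Proposition 3.4. The blocks of $L^TJL$ are $U_i^TU_i=Z_i^TH_iZ_i$, $\ \hat M_iU_i=M_iZ_i$ and $\hat M_i\hat M_i^T-V^TV=-S_0$. Now apply Lemma 3.2. ∎

Any method that computes the factor of $K(Z_i)$ therefore computes $U_i$, $\hat M_i$ and $V$, with their block structure.

## 4 Matrix updates for active set changes

In this section we prove the following theorem, which collects the claims of [10, Sect. 4].

**Theorem 4.1** (Matrix updates) *Let two admissible active sets differ by one simple bound or one point constraint on node $i$. From any block structured factorization for one of them, a block structured factorization for the other can be computed in*

$$
O(n^2+mn_x^2)\subseteq O(mn^2)
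$$

*operations. It has the structure described in Proposition 3.4 and Lemma 3.5. The factors of the nodes $k\neq i$ and the first $i-2$ block rows of $V$ do not change. The matrix $S$ changes by $-dd^T$ if the constraint is added and by $+dd^T$ if it is deleted, where the vector $d$ vanishes outside block rows $i-1$ and $i$.*

### 4.1 Existing update techniques

The TQ rotations used below are those of the dense null space method [6,7]. Permuting a positive definite matrix by rotating neighboring rows of its factor is the method of the LINPACK routine DCHEX [3]. Pushing a column out of an LU factorization by repeated swaps is described in [4, Sect. 2.3]. Davis and Hager [2] insert and delete rows and columns in sparse Cholesky factorizations by means of rank one modifications. Signed factors of saddle point matrices are well known, see [13,15] for recent uses in optimal control. Our operation count uses the frontwidth of envelope methods [5]. None of these results is assumed in what follows.

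### 4.2 Exchanges of neighboring columns

**Lemma 4.2** (Exchange) *Let $E$ be nonsingular and equal to the identity outside its $2\times2$ diagonal block in positions $j,j+1$. Let $K$ and $E^TKE$ be strongly regular, and let $L$ be the factor of $K$. Then the factor of $E^TKE$ is obtained from $LE$ by multiplying rows $j,j+1$ by a $2\times2$ matrix $F$. This matrix and the new signs are found in $O(1)$ operations.*

*Proof* The matrix $LE$ is upper triangular with positive diagonal, except for a nonsingular diagonal block $B$ in positions $j,j+1$. Let $J_B$ be the corresponding block of $J$. In the leading submatrix of order $j+1$ of $E^TKE=(LE)^TJ(LE)$, the Schur complement of the leading block of order $j-1$ is $B^TJ_BB$. The leading minors of $B^TJ_BB$ are thus quotients of leading minors of $E^TKE$, and are nonzero. So it has a factorization

$$
B^TJ_BB=\bar B^T\bar J_B\bar B.
$$

Put $F=\bar BB^{-1}$, so that $F^T\bar J_BF=J_B$. Multiply rows $j,j+1$ of $LE$ by $F$, and replace $J_B$ by $\bar J_B$. This leaves $(LE)^TJ(LE)$ unchanged and replaces $B$ by the triangular block $\bar B$. ∎

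**Definition 4.3** (*Front*) The front $\Phi_a$ of a symmetric matrix at index $a$ consists of $a$ and of all $b>a$ for which column $b$ has a nonzero entry in one of the rows $1,\dots,a$.

**Lemma 4.4** (Deleting or inserting a row and column) *Let $K_-$ be obtained from the symmetric matrix $K_+$ by deleting row and column $s$, and let both be strongly regular. Given that row, the factor of either matrix can be computed from the factor of the other in $O(\sum_a|\Phi_a|)$ operations. Here the $\Phi_a$ are the fronts of $K_+$, or any known supersets of them.*

*Proof* Let $N$ be the order of $K_+$. Put $K^s=K_+$. For $s<a\le N$, let $K^a$ be $K_+$ with its rows and columns in the order

$$
1,\dots,s-1,\ s+1,\dots,a,\ s,\ a+1,\dots,N.
$$

A leading minor of $K^a$ of order less than $a$ omits the index $s$, and is a leading minor of $K_-$. One of order $t\ge a$ has the index set $\{1,\dots,t\}$, and is a leading minor of $K_+$. Hence every $K^a$ is strongly regular.

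The matrices $K^{a-1}$ and $K^a$ differ by a swap of positions $a-1$ and $a$. So Lemma 4.2 passes between their factors in either direction. Finally, $K^N$ is $K_-$ with a last row and column appended, so (3) passes between these two factors.

It remains to count operations. Swapping columns only changes their labels. In both $K^{a-1}$ and $K^a$, the first $a$ positions hold the indices $1,\dots,a$. By Lemma 3.2, the two rows to be combined therefore vanish outside the columns $\Phi_a\cup\{s\}$, and the step costs $O(|\Phi_a|)$. By the same lemma, the row with index $a$ of the factor of $K_-$ vanishes outside $\Phi_a$. This bounds the cost of the forward substitution in (3). ∎

For the matrix (7) with at most $n$ columns in $Z$, the fronts are small. A front at a column of $Z$ contains only columns of $Z$ and the multiplier blocks $i-1$ and $i$. A front at an index in multiplier block $k$ lies within the multiplier blocks $k$, $k+1$, $i-1$ and $i$. Thus

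$$
\sum_a|\Phi_a|\le n(n+2n_x)+4(m-1)n_x^2=O(n^2+mn_x^2). \tag{9}
$$

### 4.3 Rows of the TQ factorization

We need two facts about (4). Neither depends on whether a row belongs to a bound or to a point constraint.

*Moving a row.* Swap rows $p$ and $p+1$ of $C_i$, and hence of $T_i$. Only row $p$ now violates the triangular shape, in the $(p+1)$th column from the right. A rotation of this column with its right neighbor removes that entry. The rows above $p$ vanish in both columns, and the rows below may be nonzero in both. Applying the same rotation to $Y_i$ restores (4) in $O(n)$ operations. So a row can be moved to any position in $O(n^2)$ operations, without touching $Z_i$ or $L$.

*The last row.* Let $c^T$ be the row in which the two active sets differ, and let $\tilde C$ hold the other active rows of node $i$. A TQ factorization with $c^T$ as its last row is precisely an identity

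$$
\begin{bmatrix}\tilde C\\c^T\end{bmatrix}[\,Z\ \ z\ \ Y\,]=
\begin{bmatrix}0&0&T\\0&\gamma&c^TY\end{bmatrix},\qquad\gamma\ne0, \tag{10}
$$

with $[Z\ z\ Y]$ orthogonal and $T$ nonsingular and southeast triangular. Its null space basis is $Z$. The first block row of (10) is a TQ factorization of $\tilde C$, with null space basis $[Z\ z]$.

Whenever (10) holds, Lemma 3.6 shows that

$$
K_+:=K([Z\ z])\qquad\text{and}\qquad K_-:=K(Z)
$$

are strongly regular, and that their factors hold the matrices $U_i,\hat M_i,V$ of the two active sets. Moreover, $K_-$ is $K_+$ without the row and column of $z$. So Lemma 4.4 applies to this pair, at the cost (9).

### 4.4 Adding a simple bound or a point constraint

We start from a factorization for $\tilde C$ and compute $c^TZ_i$. This row is nonzero, because $c^T$ is independent of the rows of $\tilde C$. Rotate columns $(1,2),(2,3),\dots$ of $Z_i$ in turn, each time annihilating the left of the two entries of $c^TZ_i$.

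Each rotation yields another orthonormal basis of $\ker\tilde C$. It therefore replaces $K(Z_i)$ by a matrix $E^TK(Z_i)E$ that is strongly regular by Lemma 3.6, and Lemma 4.2 updates $L$. By (8), the columns and rows involved have $O(n)$ nonzero entries. The whole sweep thus costs $O(n^2)$.

Now $c^TZ_i=(0,\dots,0,\gamma)$, so (10) holds with $[Z\ z]=Z_i$ and $Y=Y_i$. Delete the row and column of $z$ by Lemma 4.4. If $c^T$ is a bound, move it up to the other bounds.

### 4.5 Deleting a simple bound or a point constraint

Move $c^T$ to the last row, so that (10) holds, and then discard that row. The row of $K_+$ belonging to $z$ is

$$
\big(z^TH_iZ,\ \ z^TH_iz,\ \ z^TM_i^T\big).
$$

Compute it in $O(n^2)$ operations, and insert it by Lemma 4.4.

### 4.6 Block structure and computational effort

Both procedures cost $O(n^2+mn_x^2)$ and leave the other nodes alone. They end with a TQ factorization in which the bounds come first, and with the factor of $K(Z_i)$ for the new basis. By Lemma 3.6 this is a block structured factorization for the new active set. Proposition 3.4 and Lemma 3.5 give its structure.

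Only the description of what changes remains. The rotations of Sect. 4.4 do not alter $V$, and hence do not alter $S$. Mark the matrices belonging to $K_\pm$ by $\pm$. By (3), $U_-$ is the leading block of $U_+$. So (5) gives $\hat M_+=[\hat M_-\ \ d]$ for some column $d$, which vanishes outside block rows $i-1$ and $i$. Hence $S_+=S_-+dd^T$. In particular, the first $i-2$ block rows of $S$ do not change, and by (3) they determine those of $V$. This completes the proof of Theorem 4.1. ∎

The next two remarks recover further features of the procedures in [10].

*Remark 4.5* (Skipping early nodes) Let $V'$ consist of the unchanged first $i-2$ block rows of $V$. Replace $S_0$ by the block tridiagonal matrix $S_0-V'^TV'$, and omit the multiplier blocks $1,\dots,i-2$ in (7) and (8). The identity $K=L^TJL$ still holds for both active sets. The same procedures then cost $O(n^2+(m-i+1)n_x^2)$.

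*Remark 4.6* (Orthogonal transformations only) In Lemma 4.2, $F$ is orthogonal if $J_B=I$. It is hyperbolic when $z$ passes a multiplier index. Hyperbolic steps can be avoided at the same order of cost. Pass between $U_\pm$ by (3). When adding a constraint, read off $d$ from $\hat M_+$. When deleting one, put $d=(M_iz-\hat M_-\ell)/\rho$, where $(\ell^T,\rho)^T$ is the last column of $U_+$. Then apply Lemma 4.4 with $s=1$ to the positive definite matrix

$$
\begin{bmatrix}1&d^T\\d&S_+\end{bmatrix}=
\begin{bmatrix}1&d^T\\0&V_-\end{bmatrix}^T\begin{bmatrix}1&d^T\\0&V_-\end{bmatrix},
$$

whose fronts have size $O(n_x)$. This passes between $V_-$ and $V_+$ with all signs positive. It is essentially the classical update and downdate of [3,6].

## 5 Example and comparison

In this section we trace one update by hand and then compare the two proofs.

### 5.1 A small problem

Take $m=3$, $n=n_x=1$, all $H_k=1$, and $M=\begin{bmatrix}4&3&0\\0&5&3\end{bmatrix}$. Start from the empty active set and add a bound on $w_2$. Then $S_0=\operatorname{diag}(16,9)$. Two swaps move $z$ to the last position:

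$$
\begin{bmatrix}1&3&5\\0&5&3\\0&0&5\end{bmatrix}\longleftrightarrow
\begin{bmatrix}4&-\frac34&0\\0&\frac54&4\\0&0&5\end{bmatrix}\longleftrightarrow
\begin{bmatrix}4&0&-\frac34\\0&3&-\frac53\\0&0&\frac{25}{12}\end{bmatrix}.
$$

The signs are $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$. The first matrix is (8), with $V=\begin{bmatrix}5&3\\0&5\end{bmatrix}$. Dropping the last row and column of the third matrix gives the new factor $V=\operatorname{diag}(4,3)$. Read from right to left, the same chain deletes the bound.

### 5.2 Comparison of the proofs

| Task | Proof in [10] | Present proof |
|---|---|---|
| Simple bounds | Permutation lemma and two separate cases | No separate case (Lemma 3.5) |
| $U_i$ and $\hat M_i$ | A calculation in each of four cases, two of them with projections and inverses | Rows of the factor $L$ |
| Change of $S$ | Computed first, as input to the next step | Not needed for the update |
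| $V$ | Block recursion with the Sherman–Morrison formula, the other sign omitted | Further rows of $L$, both directions by Lemma 4.4 |
| Absence of fill-in | Followed through the block formulas | Uniqueness of the factor |

The proof in [10] can be shortened by quoting a general rank one modification of Cholesky factors, such as those in [6,12]. That replaces only the step for $V$, and it moves the work into the quoted result. Here Lemmas 4.2 and 4.4 treat $U_i$, $\hat M_i$ and $V$ together and are proved in full.

## 6 Summary and outlook

We have reproved the update theorem of Kirches, Bock, Schlöder and Sager for all four changes between admissible active sets. Apart from the TQ factors, everything that changes lies in one signed Cholesky factor. That factor is updated by operations on neighboring rows and columns, and by dropping or appending a last row and column.

We have not analyzed rounding errors or measured run times. A floating point comparison of the signed exchanges with the orthogonal variant of Remark 4.6 remains to be made.
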